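# How Many Learners Must Agree?

Claude

*Autonomous unpublished manuscript*

*A strict hierarchy for committees of binary hypothesis spaces*

## Abstract

Leskes proposed to save labeled examples by making several learners fit the training set and agree on unlabeled examples. This paper asks how many learners the principle needs. The hypotheses are binary, every learner must be able to represent every target, and the hypothesis spaces may be chosen freely for the problem at hand. The guarantee must hold for every agreeing choice of hypotheses, and running time is ignored.

Three results are proved. First, every partial concept class of VC dimension $d\ge1$ on $N$ possible examples is learned by the agreement of $O(\log N)$ learners, with $O(d)$ labels at constant accuracy and confidence. Second, this number of learners is nearly optimal: already for $d=1$, a bounded number of labels can require $\Omega(\log N/(\log\log N)^3)$ learners. Third, every single learner counts. For each $L\ge2$ there is a problem on a countable domain for which $L$ learners need a constant number of labels, while no number of labels suffices for any $L-1$ learners. Some problems of VC dimension one defeat every finite committee. The corresponding impossibility for one learner is the theorem of Alon, Hanneke, Holzman and Moran on the failure of empirical risk minimization.

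# Chapter 1. Introduction

Picture an archive that employs several readers to transcribe a damaged manuscript. Each reader has habits of her own, and each will write something down even where the page is illegible. The archivist can check only a few lines herself. She therefore demands that the readers get those lines right and hand in identical transcripts of the rest, hoping that their inventions will not coincide. How many readers should she employ? Could two sufficiently well chosen readers always do the work of ten?

The archivist's rule is the learning principle studied by Leskes [1]. There are $L$ hypothesis spaces $H^1,\dots,H^L$, all adequate for the task. One hypothesis is selected from each, so that all of them fit the labeled examples and they agree on the unlabeled ones. Unlike the analysis of co-training by Blum and Mitchell [2], this requires no independence assumption. The number of labels is governed by what the spaces have in common.

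The theory in [1] allows any $L$, its experiments use $L=2$, and larger committees are left for further study. It is easy to see that removing a member from a given committee can hurt. It is much less clear whether a large committee can do something that no smaller committee can do, however its spaces are designed. Nor is it clear which learning problems can be solved by agreement at all.

## 1.1 Partial concepts and agreement

The natural setting for these questions is that of *partial concept classes*, developed by Alon, Hanneke, Holzman and Moran [3]. A partial concept labels only the examples that can occur together with it. This expresses assumptions that tie the target to the distribution, such as a margin or the compatibility of two views.

A partial concept class is learnable exactly when its VC dimension is finite. A central result of [3] is that empirical risk minimization does not explain this. There are classes of VC dimension one on $N$ examples for which every adequate space of ordinary hypotheses has VC dimension at least $(\log N)^{1-o(1)}$. The proof rests on lower bounds for the clique versus independent set problem [4, 5]. The authors ask what principle should replace empirical risk minimization. Daskalakis and Golowich [6] give one answer, based on random walks in the one-inclusion graph.

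Hu and Peale [7] observed that several hypothesis spaces define a partial concept class, consisting of the labels on which their hypotheses agree. They introduced the *mutual VC dimension*, the size of the largest set shattered by all the spaces, and showed that it characterizes learnability. In their work the spaces are given. Here the direction is reversed: the problem is given and the spaces are to be found.

In these terms, [3] shows that one space is not always enough. A separation of two spaces from one also follows from known results. The cliques of a graph and the complements of its independent sets shatter no common pair. Yet by [4] and Sauer's lemma, a single space separating cliques from disjoint independent sets can need unbounded VC dimension. We know of no earlier lower bound against two or more freely chosen spaces.

## 1.2 Results

All results concern $\{\pm1\}$-valued hypotheses and noiseless labels.

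- **Agreement is a universal principle on finite domains** (Theorem 5). A problem of VC dimension $d\ge1$ on $N$ examples has an adequate committee of $\lceil2\log N\rceil+1$ spaces with mutual VC dimension below $10d$.
- **Every learner counts** (Theorem 12). For each $L\ge2$, some problem on a countable domain has an adequate committee of $L$ spaces with mutual VC dimension at most $4$, while every adequate committee of $L-1$ spaces has infinite mutual VC dimension. For another problem, of VC dimension one, no finite committee works (Corollary 13).
- **Nearly $\log N$ learners are necessary** (Theorem 15 and Corollary 16). For some problems of VC dimension one, bounded mutual VC dimension requires $\Omega(\log N/(\log\log N)^3)$ spaces.

As in [3], the lower bounds limit a principle and not all learning algorithms. The problems themselves are easy for the one-inclusion algorithm. The constructions are explicit and use no communication complexity.

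# Chapter 2. The Value of a Committee

As in [1], learners are indexed by superscripts. Logarithms are binary unless written $\ln$.

## 2.1 Preliminaries

**Definition 1.** Let $\mathcal X$ be a finite or countable set of examples.

1. A *concept* is a function $c:\mathcal X\to\{-1,+1,*\}$, where $*$ means undefined. A *problem* is a nonempty set $\mathcal C$ of concepts.
2. A *hypothesis* is a concept that is defined everywhere. It *extends* $c$ if it equals $c$ wherever $c$ is defined.
3. A finite set $Z$ is *shattered* by $\mathcal C$ if every function $Z\to\{\pm1\}$ is the restriction of a concept. The *VC dimension* is the supremum of the sizes of shattered sets.
4. A *task* of $\mathcal C$ is a distribution on $\mathcal X\times\{\pm1\}$ under which some $c\in\mathcal C$ satisfies $c(x)=y$ almost surely.

Besides Sauer's lemma and the classical VC bounds [8], two known facts will be used.

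**Theorem 2.** *Let $\mathcal C$ have finite VC dimension $d$.*

1. *(One-inclusion rule [9, 3].) There is a rule mapping finite sets of labeled examples to hypotheses whose expected error, on any task and from $m$ independent examples, is at most $d/(m+1)$.*
2. *([3].) If $|\mathcal X|=N\ge2$ and $d\ge1$, there is a set of $N^{O(d\log N)}$ hypotheses containing an extension of every concept. Its VC dimension is therefore $O(d\log^2N)$.*

## 2.2 Formal Settings

**Definition 3.**

1. A *committee* is a tuple $H^1,\dots,H^L$ of sets of hypotheses. It is *adequate* for $\mathcal C$ if every $H^l$ contains an extension of every concept of $\mathcal C$.
2. Its *mutual VC dimension* [7] is the supremum of the sizes of the sets shattered by every $H^l$.
3. A *trap* is a set that is shattered by every $H^l$ and on which some concept of $\mathcal C$ is everywhere defined.
4. Given a labeled sample $S$ and an unlabeled sample $U$, a tuple $h^1\in H^1,\dots,h^L\in H^L$ is *admissible* if all its members classify $S$ correctly and they agree on $U$.

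For an adequate committee and samples drawn from a task, an admissible tuple always exists. Our upper bounds control the mutual VC dimension. Our lower bounds produce traps, which is stronger than producing commonly shattered sets.

## 2.3 Reduction of labeled examples

The following routine theorem translates these notions into numbers of labels. Write $n_s=|S|$ and $n_u=|U|$, and let $M$ be a sufficiently large absolute constant.

**Theorem 4.** *Consider an adequate committee, and let $0<\varepsilon,\delta<1$.*

1. *Suppose its mutual VC dimension is $k$ and $n_s\ge M(k\log(2/\varepsilon)+\log(2/\delta))/\varepsilon$. On any task, with probability at least $1-\delta$, every admissible tuple errs on at most an $\varepsilon$ fraction of the $n_s+n_u$ examples. If also $H^1$ has VC dimension $D$ and $n_u\ge M(D+\log(2/\delta))/\varepsilon^2$, then with probability at least $1-2\delta$ the member $h^1$ of every admissible tuple has true error at most $2\varepsilon$.*
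2. *Suppose there is a trap of size $t$. Then there is a task on which, for $n_s\le t/2$ and any $n_u$, some admissible tuple has error at least $1/2$, although its members agree with probability one.*

*Proof.* Draw a pool of $n_s+n_u$ examples first, and then choose at random which $n_s$ are labeled. The labelings of the pool that every $H^l$ can produce form an ordinary class of VC dimension at most $k$. By the $\varepsilon$-net theorem [8], with probability $1-\delta$ all members of this class that fit $S$ err on at most an $\varepsilon$ fraction of the pool. Sampling without replacement only helps, since such a sample can be coupled to contain one drawn with replacement. The statement about $h^1$ follows from uniform convergence of $H^1$ on the pool.

For the second part, take the uniform distribution on the trap, labeled by a concept defined on it. Every space contains a hypothesis that is right on $S$ and wrong on the rest of the trap. □

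# Chapter 3. The Algorithm

The universal committee is simple. Apart from one learner, included to keep the unlabeled sample small, every learner is given a private table of random guesses. It consults this table wherever its concept is undefined.

**Algorithm 1** Agreement with private guesses

*Input:* a problem $\mathcal C$ on $N$ examples, and samples $S$ and $U$.

1. Set $L=\lceil2\log N\rceil+1$ and let $H^1$ be the space of Theorem 2(2).
2. For $l=2,\dots,L$:
   - (a) Draw a uniformly random function $r^l:\mathcal X\to\{\pm1\}$.
   - (b) Let $H^l$ consist of the concepts of $\mathcal C$, with every undefined value $c(x)$ replaced by $r^l(x)$.
3. Choose any admissible tuple and output $h^1$.

**Theorem 5.** *Let $\mathcal C$ have VC dimension $d\ge1$ on $N\ge2$ examples. The committee of Algorithm 1 is adequate, and with probability at least $1-1/(10d)!$ its mutual VC dimension is below $10d$. For any such committee and any task, the output has error at most $\varepsilon$ with probability $1-\delta$, using*
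$$n_s=O\!\left(\frac{d\log(2/\varepsilon)+\log(2/\delta)}{\varepsilon}\right),\qquad n_u=O\!\left(\frac{d\log^2N+\log(2/\delta)}{\varepsilon^2}\right).$$

*Proof.* Adequacy holds by construction. Put $t=10d$ and fix a set $Z$ of $t$ examples. If $H^l$ shatters $Z$, where $l\ge2$, then one of its hypotheses equals $-r^l$ on $Z$. None of these values is a guess. Hence $-r^l|_Z$ is the restriction of a concept that is defined on all of $Z$.

Such restrictions form an ordinary class of VC dimension at most $d$. By Sauer's lemma there are at most $(10e)^d\le2^{t/2}$ of them. So $H^l$ shatters $Z$ with probability at most $2^{-t/2}$, and all of $H^2,\dots,H^L$ do so with probability at most $N^{-t}$. There are at most $N^t/t!$ sets $Z$. A union bound and Theorem 4 complete the proof. □

# Chapter 4. Proof That Every Learner Counts

The idea of this chapter is to make each example the subject of $q$ competing claims, of which a learner can honor only one. With $q$ learners the claims can be divided among them. With fewer, some claim is neglected by everyone, and this produces a trap.

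## 4.1 The problems

**Definition 6.** Let $n,q\ge2$.

1. An *$(n,q)$-group* is a finite group $G$ with generators $a_1,\dots,a_n$ satisfying $a_i^q=1$, together with a homomorphism $\varphi:G\to\mathbb Z_q^n$ taking $a_i$ to the $i$-th unit vector. The *color* of $g\in G$ is $\chi(g)=\sum_i\varphi_i(g)\in\mathbb Z_q$.
2. For $I\subseteq[n]$, let $G_I$ be the subgroup generated by the $a_i$ with $i\in I$. Put $K_i=G_{[n]\setminus\{i\}}$. The group is *rigid* if $a_i^{-r}ha_i^r\notin K_i$ for all $i$, all $r\not\equiv0\pmod q$ and all $h\in K_i\setminus\{1\}$.
3. An *example of direction $i$* is a coset $g\langle a_i\rangle$. It has $q$ elements, one of each color. A *face of type $I$* is a coset $W=gG_I$.
4. An example $x$ *touches* $W$ at $g$ if $x\cap W=\{g\}$. Let $A(W,\alpha)$ be the set of examples that touch $W$ at an element of color $\alpha$.
5. The problem $\mathcal C(G)$ has a concept $c_{W,\alpha,\beta}$ for every face $W$ and all colors $\alpha\ne\beta$. It is $+1$ on $A(W,\alpha)$, is $-1$ on $A(W,\beta)$, and is undefined elsewhere.

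Suppose an example $x$ of direction $i$ meets a face $W$ of type $I$. If $i\in I$, then $x\subseteq W$. If $i\notin I$, then $x$ touches $W$, because $\varphi_i$ is constant on $W$ and injective on $x$.

The simplest case is $G=\mathbb Z_q^n$, where examples are axis-parallel lines and faces are subcubes.

**Lemma 7.** *Let distinct examples $x,x'$ touch a face $W$ at $g,g'$.*

1. *The difference $\chi(g)-\chi(g')$ depends only on $x,x'$ and not on $W$. Consequently $\mathcal C(G)$ has VC dimension one.*
2. *If $G$ is rigid, then $g$ and $g'$ themselves depend only on $x,x'$.*

*Proof.* Let $i,i'$ be the directions. Neither belongs to the type of $W$, so $\varphi_i(g)=\varphi_i(g')$ and $\varphi_{i'}(g)=\varphi_{i'}(g')$.

Suppose $i\ne i'$. Then $\varphi_i$ is constant on $x'$, and this constant determines $g\in x$. In the same way $x$ determines $g'$.

Suppose $i=i'$. Every other coordinate of $\varphi$ is constant on $x$ and on $x'$, so $\varphi(g)-\varphi(g')$ is determined by $x,x'$. Now let $x,x'$ touch a second face at $ga_i^r$ and $g'a_i^{r'}$. Comparing $\varphi_i$ gives $r\equiv r'$. Therefore both $h=g^{-1}g'$ and $a_i^{-r}ha_i^r$ lie in $K_i$. Distinct cosets of $\langle a_i\rangle$ are disjoint, so $h\ne1$. If $G$ is rigid, it follows that $r\equiv0$.

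Finally, a concept defined on both $x$ and $x'$ gives them equal labels if the difference of colors is zero, and opposite labels otherwise. So no pair is shattered, while single examples are. □

Finite groups without short cycles of cosets were constructed by Otto [10]. Rigidity is a condition of this kind, and it can be obtained directly from the usual action of iterated wreath products on words.

**Lemma 8.** *Rigid $(n,q)$-groups exist for all $n,q\ge2$.*

*Proof.* For every linear order $\pi$ of $[n]$, take a copy $\Omega_\pi$ of $\mathbb Z_q^n$. Let $a_i$ act on $v\in\Omega_\pi$ by adding $1$ to $v_i$ if $v_j=0$ for all $j$ preceding $i$ in $\pi$, and by fixing $v$ otherwise. This is a permutation of order $q$ of the disjoint union of the copies. Let $G$ be the group generated by these permutations.

When $i$ is first in $\pi$, every $g\in G$ adds a constant to $v_i$. Calling this constant $\varphi_i(g)$ defines the required homomorphism.

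Let $h\in K_i\setminus\{1\}$, so that $h$ moves some $v\in\Omega_\pi$. The generators of $K_i$ never change $v_i$. We may assume $v_i=0$. Indeed, if $v_i\ne0$, then the generators after $i$ do nothing, so $h$ changes a coordinate before $i$. Those coordinates evolve independently of the remaining ones, so $h$ also moves the word obtained by setting $v_i$ to zero.

Let $\pi'$ be $\pi$ with $i$ moved to the front. On words with $v_i=0$, the generators of $K_i$ act in the same way in $\Omega_\pi$ and in $\Omega_{\pi'}$. So $h$ moves $v$ in $\Omega_{\pi'}$. Then $a_i^{-r}ha_i^r$ moves $a_i^{-r}v$, whose $i$-th coordinate is $-r\ne0$. But $K_i$ fixes every word of $\Omega_{\pi'}$ with nonzero $i$-th coordinate. □

## 4.2 A committee of $q$ learners

For a set $A$ of examples, let $[A]$ be the hypothesis that is $+1$ on $A$ and $-1$ elsewhere. For each color $\gamma$, put
$$H^\gamma=\{\,\pm[A(W,\alpha)]\;:\;W\text{ a face},\ \alpha\ne\gamma\,\}.$$

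**Lemma 9.** *If $G$ is rigid, this committee is adequate for $\mathcal C(G)$ and has mutual VC dimension at most $4$.*

*Proof.* The concept $c_{W,\alpha,\beta}$ is extended both by $[A(W,\alpha)]$ and by $-[A(W,\beta)]$. At least one of these lies in $H^\gamma$.

Give a pair of examples the color $\alpha$ if it is contained in some $A(W,\alpha)$. By Lemma 7(2), a pair has at most one color.

Suppose a set $Z$ of five examples is shattered by every $H^\gamma$. Split it in any way into a triple $T$ and a pair $T'$. Let $\gamma$ be the color of $T'$, or any color if $T'$ has none. Some member of $H^\gamma$ separates $T$ from $T'$, so one of them is contained in a set $A(W,\alpha)$ with $\alpha\ne\gamma$. By the choice of $\gamma$, it is $T$.

Thus the three pairs in any triple share a color, and the complementary pair does not have that color. The first statement forces all ten pairs in $Z$ to have the same color, which contradicts the second. □

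## 4.3 Fewer learners

The next lemma combines the one-inclusion rule with a standard counting argument.

**Lemma 10.** *For every $\rho>0$ there is a $\rho'>0$ with the following property. Let $Z$ be a set of $n$ examples and let $F^1,\dots,F^L$ be hypothesis spaces. Suppose that for every $I\subseteq Z$ there is a set $B(I)\subseteq I$ such that each $F^l$ contains a hypothesis equal to $+1$ on $B(I)$ and to $-1$ on $Z\setminus I$. If $\mathbf E|B(I)|\ge\rho n$ for uniformly random $I$, then a subset of $Z$ of size at least $\rho'n$ is shattered by every $F^l$.*

*Proof.* Consider the problem on $Z$ consisting of all concepts that every $F^l$ extends. Let $k$ be its VC dimension. A set shattered by this problem is shattered by every $F^l$, so it suffices to bound $k$ from below.

Put $m=\lfloor2k/\rho\rfloor$. Let $\mathcal F$ be the set of outputs of the one-inclusion rule on sets of at most $m$ labeled examples, so that
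$$|\mathcal F|\le\sum_{j\le m}\binom{2n}{j}.$$

Fix $I$. Apply Theorem 2(1) to the uniform distribution on $B(I)\cup(Z\setminus I)$, labeled by $[I]$. Since $k/(m+1)\le\rho/2$, some $f\in\mathcal F$ agrees with $[I]$ on at least $n-|I|+|B(I)|-\rho n/2$ examples. This is trivially true if that set is empty. Averaged over $I$, the best agreement is therefore at least $n/2+\rho n/2$.

On the other hand, the agreement of a fixed $f$ with $[I]$ is binomial with parameters $n$ and $1/2$. By the maximal inequality for sub-Gaussian variables, the expected best agreement is at most $n/2+\sqrt{(n/2)\ln|\mathcal F|}$. Hence $\ln|\mathcal F|\ge\rho^2n/2$.

If $m\le n$, then $\ln|\mathcal F|\le2n\,\mathrm H(m/2n)$, where $\mathrm H$ is the binary entropy in nats. So in any case $m\ge\rho''n$ for some $\rho''>0$ depending only on $\rho$. Finally, $k\ge\rho m/2$. □

**Lemma 11.** *For every $q\ge2$ there is a $\kappa_q>0$ such that, for every $(n,q)$-group $G$, every adequate committee for $\mathcal C(G)$ with $L<q$ spaces has a trap of size at least $\kappa_qn$.*

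*Proof.* Fix an extension $h^l_{W,\alpha,\beta}\in H^l$ of each concept. Let $x$ be an example contained in a face $W$, and let $g\in x$ have color $\alpha$. Call learner $l$ *faithful to $g$ at $(W,x)$* if
$$h^l_{W,\alpha,\beta}(x)=+1\quad\text{and}\quad h^l_{W,\beta,\alpha}(x)=-1\qquad\text{for all }\beta\ne\alpha.$$
A learner cannot be faithful to two elements of $x$: if their colors were $\alpha$ and $\beta$, then $h^l_{W,\alpha,\beta}(x)$ would take both values. Since $L<q$, some element of $x$ has no faithful learner. Call such an element *neglected* at $(W,x)$.

Choose $g\in G$ and $I\subseteq[n]$ uniformly and independently. Put $W=gG_I$ and $x_i=g\langle a_i\rangle$. For $i\in I$, the pair $(W,x_i)$ does not change when $g$ is replaced by another element of $x_i$. So, given $I$, the element $g$ is neglected at $(W,x_i)$ with probability at least $1/q$. We may therefore fix $g$, of color $\alpha$ say, such that the expected number of $i\in I$ for which this happens is at least $n/(2q)$.

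For a color $\beta\ne\alpha$, write
$$f^l_{I,\beta,+1}=h^l_{W,\alpha,\beta},\qquad f^l_{I,\beta,-1}=h^l_{W,\beta,\alpha}.$$
For $j\notin I$ the example $x_j$ touches $W$ at $g$. Hence
$$f^l_{I,\beta,s}(x_j)=s\qquad\text{for all }j\notin I.\tag{4.1}$$
If $g$ is neglected at $(W,x_i)$, then there is a list $(\beta^l,s^l)_{l\le L}$ such that
$$f^l_{I,\beta^l,s^l}(x_i)=-s^l\qquad\text{for all }l.\tag{4.2}$$

There are at most $(2q)^q$ lists. So for one fixed list, the set $B(I)$ of all $i\in I$ satisfying (4.2) has expected size at least $n/(2q)^{q+1}$.

Identify $i$ with $x_i$. By (4.1) and (4.2), Lemma 10 applies to $Z=\{x_1,\dots,x_n\}$ and the spaces $F^l=\{-s^lh:h\in H^l\}$. These spaces shatter the same sets as the $H^l$. The resulting subset of $Z$ is a trap, because $c_{\{g\},\alpha,\beta}$ is defined on all of $Z$. □

## 4.4 The hierarchy

The *disjoint union* of problems has the disjoint union of their example sets as its domain. Each concept is undefined outside its own part. A disjoint union of problems of VC dimension one again has VC dimension one.

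**Theorem 12.** *For every $L\ge2$ there is a problem of VC dimension one on a countable domain such that:*

1. *some adequate committee of $L$ spaces has mutual VC dimension at most $4$;*
2. *every adequate committee of fewer than $L$ spaces has arbitrarily large traps, and hence infinite mutual VC dimension.*

*Proof.* Take $q=L$. For each $n\ge2$, choose a rigid $(n,q)$-group by Lemma 8, and form the disjoint union of the corresponding problems.

Define $H^\gamma$ as in Section 4.2, using the faces of all the groups. The proof of Lemma 9 applies unchanged, since pairs from different parts simply have no color. For the second statement, restrict the committee to the $n$-th part and apply Lemma 11. □

**Corollary 13.**

1. *For every fixed $L\ge1$ and infinitely many $N$, there is a problem of VC dimension one on $N$ examples for which every adequate committee of $L$ spaces has a trap of size $\Omega_L(\log N)$.*
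2. *There is a problem of VC dimension one on a countable domain for which every finite adequate committee has arbitrarily large traps.*

*Proof.* For the first statement, apply Lemmas 7(1) and 11 to $G=\mathbb Z_q^n$ with $q=L+1$. Here $N=nq^{n-1}$. For the second, take the disjoint union over all $n$ and $q$. □

# Chapter 5. Proof That Nearly $\log N$ Learners Are Needed

The constant in Lemma 11 decays at least exponentially with the number of learners, so that lemma is far from matching Theorem 5. A different problem closes most of the gap. Its examples are partly erased copies of one of two prototypes.

**Definition 14.** Let $n\ge2$ and $q=4n^2$. The examples of the problem $\mathcal E_n$ are the $(q+1)^n$ strings in $([q]\cup\{?\})^n$. For a word $z\in[q]^n$ and a set $V\subseteq[n]$, let $z|V$ be the example that shows the letters of $z$ in $V$ and has $?$ elsewhere.

There is a concept $c_{z,z'}$ for each ordered pair of words that differ in exactly one position $i$. For every $V\ni i$, it labels $z|V$ by $+1$ and $z'|V$ by $-1$. It is undefined on all other examples.

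Two examples with equal labels never show different letters in the same position. Two examples with opposite labels always do. So $\mathcal E_n$ has VC dimension one.

The proof below is in the spirit of dependent random choice. The points of the trap are drawn from intersections of error sets, and these intersections are large because they all contain one typical point.

**Theorem 15.** *There is an absolute constant $M$ such that, for all $t,L\ge1$ and $n\ge2$ with $n\ge M^tL\log^2n$, every adequate committee of $L$ spaces for $\mathcal E_n$ has a trap of size $t$.*

*Proof.* Note that $L\le n$. Fix extensions $h^l_{z,z'}\in H^l$ of the concepts. Let $\mu$ be the uniform measure on subsets of $[n]$.

*Step 1: a neglected word.* Let $i\notin V$. Call learner $l$ *faithful to $z$ at $(V,i)$* if
$$h^l_{z,z'}(z|V)=+1\quad\text{and}\quad h^l_{z',z}(z|V)=-1$$
for all $z'$ differing from $z$ exactly at $i$. The $q$ words that coincide outside position $i$ all give the same example $z|V$. So a learner is faithful to at most one of them.

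For uniform and independent $z$ and $V$, the probability that some learner is faithful at some $i\notin V$ is therefore at most $nL/q\le1/4$. Also, $|V|\le n/2$ with probability at least $1/2$. Hence we can fix a word $z$ and a family $Y_0$ with $\mu(Y_0)\ge1/4$ such that every $V\in Y_0$ has $|V|\le n/2$ and has no faithful learner at any $i\notin V$. From now on, identify $V$ with the example $z|V$.

*Step 2: tests.* A *test* is a tuple $\tau=(l,i,z',s)$, where $z'$ differs from $z$ exactly at $i$ and $s\in\{\pm1\}$. Its hypothesis $h_\tau$ is $h^l_{z,z'}$ if $s=+1$, and $h^l_{z',z}$ otherwise. By the definition of the concepts,
$$h_\tau(V)=s\qquad\text{whenever }i\in V.\tag{5.1}$$
Its *error set* is $E_\tau=\{V:h_\tau(V)=-s\}$. There are at most $2Lnq\le8n^4$ tests. By Step 1, for every $V\in Y_0$, every $l$ and every $i\notin V$, some test with learner $l$ and position $i$ has $V\in E_\tau$.

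*Step 3: a typical set.* Put
$$R=\lceil3^t\ln(4L2^t)\rceil,\qquad m=L2^tR,\qquad\theta=\tfrac18(8n^4)^{-m}.$$
Consider all intersections of $m$ error sets, with repetitions allowed. Those of measure below $\theta$ together cover measure at most $1/8$. Choose $V_0\in Y_0$ outside all of them. Then any intersection of at most $m$ error sets that contains $V_0$ has measure at least $\theta$.

At least $n/2$ positions lie outside $V_0$. For each learner $l$ we can therefore choose a sign $s^l$, a set $J^l$ of at least $n/4$ positions, and for each $i\in J^l$ a test $\tau(l,i)$ with learner $l$, position $i$ and sign $s^l$, such that $V_0\in E_{\tau(l,i)}$.

*Step 4: drawing the trap.* For each pair $(l,T)$ with $l\in[L]$ and $T\subseteq[t]$, draw $R$ uniform positions from $J^l$. All draws are independent.

For $j\in[t]$, let $Y_j$ be the intersection of the sets $E_{\tau(l,i)}$, taken over all pairs $(l,T)$ with $j\in T$ and all positions $i$ drawn for such a pair. By Step 3, $\mu(Y_j)\ge\theta$. Given the draws, choose $V_j\in Y_j$ uniformly and independently for $j=1,\dots,t$.

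Say that $(l,T)$ is *served* if one of its positions $i$ lies in $V_j$ for every $j\notin T$. In that case $h_{\tau(l,i)}(V_j)=s^l$ for $j\notin T$, by (5.1). Also $h_{\tau(l,i)}(V_j)=-s^l$ for $j\in T$, by the definition of $Y_j$.

If all pairs are served, then $V_1,\dots,V_t$ are distinct and are shattered by every $H^l$. The case $T=\emptyset$ supplies a position common to all the $V_j$, and thus a concept defined on all of them. They then form a trap.

*Step 5: all pairs are served with positive probability.* Fix $(l,T)$ and let
$$J^*=J^l\cap\bigcap_{j\notin T}V_j.$$
Condition on all the drawn positions, and reveal the sets $V_j$ with $j\notin T$ one at a time. By Hoeffding's inequality, a uniform subset of $[n]$ contains less than a third of a given set $J$ with probability at most $e^{-|J|/18}$. For $V_j$ this probability is larger by a factor of at most $1/\theta$. Applying this to the successive intersections gives
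$$\Pr\big(|J^*|<3^{-t}|J^l|\big)\le\frac t\theta\exp\!\Big(-\frac{n}{72\cdot3^t}\Big).\tag{5.2}$$

Now remove the conditioning. For $j\notin T$, the definition of $Y_j$ does not use the positions drawn for $(l,T)$. Those positions are therefore independent of $J^*$. Given $|J^*|\ge3^{-t}|J^l|$, they all miss $J^*$ with probability at most
$$e^{-R/3^t}\le\frac1{4L2^t}.$$

Finally,
$$\ln\frac{4tL2^t}{\theta}=O(m\log n)=O(t\,6^tL\log^2n).$$
For $M$ large enough, the assumption on $n$ thus makes the right side of (5.2) at most $1/(4L2^t)$ as well. A union bound over the $L2^t$ pairs shows that all are served with probability at least $1/2$. □

**Corollary 16.** *Fix $k\ge9$. Let $L_k(N)$ be the least $L$ such that every problem of VC dimension one on $N$ examples has an adequate committee of $L$ spaces with mutual VC dimension at most $k$. Then*
$$\Omega_k\!\left(\frac{\log N}{(\log\log N)^3}\right)\le L_k(N)\le2\log N+2.$$
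*The lower bound holds even if only the size of traps is required to be at most $k$.*

*Proof.* The upper bound is Theorem 5. For the lower bound, take the largest $n$ with $(4n^2+1)^n\le N$, so that $n=\Theta(\log N/\log\log N)$. Pad $\mathcal E_n$ with examples on which no concept is defined. A committee with no trap of size $k+1$ has $L>n/(M^{k+1}\log^2n)$ by Theorem 15. □

# Chapter 6. Summary and Conclusions

For binary hypotheses and noiseless labels, the number of agreeing learners is a resource that better design of the hypothesis spaces cannot replace. Each additional learner solves problems that were out of reach before, and no finite number solves all learnable problems.

On $b$-bit examples, $2b+1$ learners always suffice to match the VC dimension up to a constant factor. For problems of VC dimension one, any fixed number of learners may need $\Omega(b)$ labels, and a constant number of labels may need $b^{1-o(1)}$ learners.

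Several questions remain.

1. The two bounds in Corollary 16 differ by a factor of order $(\log\log N)^3$. We expect the upper bound to be the right one.
2. For $L=(\log N)^{1-\eta}$ with fixed $\eta>0$, Theorem 15 gives traps only of size $\Omega(\log\log N)$. The full trade-off between learners and labels is open.
3. Algorithm 1 is a principle, as empirical risk minimization is. Nothing is claimed about the time needed to construct the spaces or to find an admissible tuple.
4. The hypotheses in [1] may be real-valued. Agreement on real values can convey more than a label, and the lower bounds do not cover it. It would be interesting to know how the precision of the outputs trades against the number of learners.
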